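# The Effective Degree of Hermite Chaos for Semilinear Elliptic Equations with Uncertainties

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian inputs are common in uncertainty quantification. A natural way to treat them in a semilinear elliptic equation is to minimize the expected energy over Hermite polynomials of degree at most $p$. We analyze this method for convex $C^2$ potentials $F$ of arbitrary growth. The setting is a strongly convex problem with finitely many Gaussian variables, bounded forcing, and a spatially Lipschitz coefficient that may be uniformly elliptic or lognormal. We attach to $F$ a sequence $\sigma_p$ and prove two results: 1) unless the solution is deterministic, the method converges to it if and only if $\sigma_p\to\infty$; 2) the error then lies between the best approximation errors of degrees $(1\pm\delta)\sigma_p^2$, up to constants and remainders that are superexponentially small in $\sigma_p$. For $F=|u|^q$ with $q\ge2$ we find $\sigma_p^2\sim 2p/q$. Thus a cubic nonlinearity costs half of the degree, and Céa's lemma fails. Under a doubling condition on $F$, convergence is decided by an explicit integral test, with threshold near $F=\exp(\log^2|u|)$.

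## 1. Introduction

Reaction and diffusion in a medium with uncertain properties are often described by
$$-\nabla\cdot(\kappa\nabla u)+f(u)=g\quad\text{in }D,\qquad u=0\quad\text{on }\partial D,\tag{1}$$
where $\kappa$ and $g$ depend on a Gaussian vector $\mathbf Y$. Familiar nonlinearities include $u^3$, $e^u-1$, and the function $\sinh u$ of the Poisson–Boltzmann equation. Wang and Knap [17] proposed to solve random semilinear problems by minimizing
$$E(u)=\mathbb E\Big\{\int_D\tfrac12\kappa|\nabla u|^2+F(u)-gu\,dx\Big\},\qquad F'=f,\tag{2}$$
over polynomial chaos spaces by stochastic gradient descent. Their consistency argument needs the discrete minimizers to form a minimizing sequence. This holds for the bounded Lipschitz nonlinearities they consider, because $E$ is then continuous.

For the three nonlinearities above, $E$ is not continuous. The exact solution is bounded and is unaffected by the behavior of $F$ at infinity. The discrete solution is affected, since every nonconstant polynomial of a Gaussian vector is unbounded. This raises the question studied here: *for which nonlinearities does minimization over Hermite chaos find the solution, and how much accuracy does the nonlinearity cost?*

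Related work falls into three groups. The first concerns chaos expansions. Their mean square convergence is treated in [3] and their rates for lognormal diffusion in [1]. A Galerkin framework for nonlinear problems appears in [12], and convergence failures caused by unbounded coefficients in linear problems in [13]. Pollard [14] showed that Hermite series can diverge in Gaussian $L^q$ for $q\ne2$, but this does not determine the behavior of energy minimizers. The second group establishes Galerkin error bounds for deterministic semilinear equations under growth restrictions [5, 15]. The third concerns Bernstein's weighted approximation problem. There density is decided by the criteria of M. Riesz, Akhiezer and Mergelyan [10, 11], and quantitative results are given in [2, 8, 9]. The closest of these is Kononova's estimate, on a logarithmic scale, of the weighted approximation error of the Cauchy kernel [9]. We know of no earlier necessary and sufficient condition on $F$ for consistency, and of no sharp error bound that reflects the growth of $F$.

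Our answer uses a number $\sigma_p$, the *bandwidth*, which depends only on $F$ and the degree $p$. It is Akhiezer's logarithmic integral, maximized over polynomials of bounded energy. Let $u^*$ be the solution, $u_p$ the minimizer of degree $p$ without spatial discretization, and $A(n)$ the best approximation error of degree $n$. Under the convexity and regularity assumptions of Section 2 we prove the following.

(I) If $\sigma_p\to\infty$, then for all $\delta\in(0,1)$, $B>0$ and large $p$,
$$c\,A\big((1+\delta)\sigma_p^2\big)-e^{-B\sigma_p}\le\|u^*-u_p\|\le C\,A\big((1-\delta)\sigma_p^2\big)+e^{-B\sigma_p}.$$
The *effective degree* $\sigma_p^2$ is asymptotic to $p/2$ for $f=u^3$ and to $p$ for $f=e^u-1$.

(II) If $\sigma_p$ is bounded and $u^*$ is not deterministic, then $u_p$ converges to a wrong limit. This happens whenever
$$\int_{|t|>2}\frac{dt}{|t|\sqrt{\log(t^2+F(t))}}<\infty.\tag{3}$$
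Under the doubling condition (11) below, $\sigma_p$ is bounded only if (3) holds.

The proof of (I) shows that polynomials of bounded energy approximate as well as functions with frequencies up to $\sigma_p$, and no better. It combines classical tools (Poisson majorants, Hermite's remainder formula, plane waves and Gaussian windows) with a sign correction that handles potentials that are not even.

Section 2 states the model and the assumptions. Section 3 defines and evaluates the bandwidth. Section 4 proves (I) and (II), and Section 5 works out examples.

## 2. Model problem

Let $D\subset\mathbb R^d$ be a bounded domain and $V=H_0^1(D)$. Let $\mathbf Y$ be a standard Gaussian vector in $\mathbb R^K$, $K<\infty$, with law $\gamma$, and let $Z$ be a scalar standard Gaussian variable. The data $\kappa(x,y)$ and $g(x,y)$ are Borel functions. The operators $\nabla$ and $\Delta$ act on $x$.

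**Assumption 1.** The coefficient $\kappa$ is positive and Lipschitz in $x$. There are $C_0\ge1$ and $a\ge0$ such that, for all $x,y,y'$,
$$C_0^{-1}\le\kappa(x,0)\le C_0,\qquad \kappa(x,y)\le C_0e^{a|y-y'|}\kappa(x,y'),\qquad \|\nabla\kappa(\cdot,y)\|_\infty\le C_0e^{a|y|}.$$

**Assumption 2.** The forcing $g$ is bounded. The potential $F\in C^2(\mathbb R)$ is convex, with $F(0)=F'(0)=0$. At least one of $\inf\kappa$ and $\inf F''$ is positive.

Assumption 1 covers uniformly elliptic coefficients with bounded gradient. It also covers lognormal fields $\exp(\sum_{j\le K}y_j\psi_j(x))$ with Lipschitz $\psi_j$. It implies $C_0^{-2}e^{-a|y|}\le\kappa\le C_0^2e^{a|y|}$. No upper bound is imposed on $F$.

We work in the Hilbert space $X$ of measurable maps $v:\mathbb R^K\to V$ with
$$\|v\|^2=\mathbb E\Big\{\int_D\kappa|\nabla v|^2+v^2\,dx\Big\}<\infty,$$
and we write $\Phi(t)=t^2+F(t)$. The letters $c,C$ denote positive constants that may depend on the data, including $K$, but never on the polynomial degree.

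## 3. Direct method and the bandwidth of Hermite chaos

### 3.1. Direct method

We first collect some standard properties of the energy.

**Lemma 3.1.** *Under Assumptions 1 and 2, $E$ has a unique minimizer $u^*\in X$. For almost every $y$ it solves (1) weakly, and*
$$|u^*|\le C,\qquad\|\nabla u^*(\cdot,y)\|_{L^2(D)}+\|\Delta u^*(\cdot,y)\|_{L^2(D)}\le Ce^{C|y|}.\tag{4}$$
*Moreover, for $v\in X$,*
$$E(v)-E(u^*)\ge c\|v-u^*\|^2,\qquad E(v)-E(u^*)\le C_M\|v-u^*\|^2\ \text{ if }|v|\le M,\tag{5}$$
$$\|v\|^2+\mathbb E\int_D\Phi(v)\,dx\le C_\Lambda\quad\text{if }E(v)\le\Lambda.\tag{6}$$

*Proof.* Fatou's lemma shows that $E$ is lower semicontinuous. Assumption 2 and Poincaré's inequality give
$$E\big(\tfrac{v+v'}2\big)\le\tfrac12E(v)+\tfrac12E(v')-c\|v-v'\|^2.\tag{7}$$
Existence, uniqueness, the first part of (5), and (6) follow.

For $m\ge0$ and a Borel set $S\subset\mathbb R^K$, compare $u^*$ with $u^*-t1_S(y)(u^*-m)^+$ and let $t\downarrow0$. For almost every $y$ this gives
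$$\int_D\kappa|\nabla(u^*-m)^+|^2dx\le\int_D(g-f(m))(u^*-m)^+dx.$$
If $\inf F''>0$, choosing $f(m)\ge\sup g$ yields $u^*\le m$. If $\inf\kappa>0$, Stampacchia's level set argument [7, Ch. II, App. B] gives an upper bound independent of $y$. The lower bound is obtained in the same way.

Bounded variations now give (1). Testing (1) with $u^*$ bounds the gradient, and the identity $\kappa\Delta u^*=f(u^*)-g-\nabla\kappa\cdot\nabla u^*$ completes (4). The second part of (5) follows from (1) and Taylor's formula. ∎

### 3.2. Hermite chaos and its bandwidth

Let $\mathcal P_p$ denote the real polynomials in $y$ of total degree at most $p$, and let $X_p=V\otimes\mathcal P_p$, a closed subspace of $X$. Define
$$u_p=\operatorname*{arg\,min}_{v\in X_p}E(v),\qquad A(\nu)=\min_{v\in X_{\lfloor\nu\rfloor}}\|u^*-v\|.$$
Polynomials are dense in $L^2(e^{a|y|}\gamma;V)$, so $A(\nu)\to0$ by (4). For $p'\ge p$, (7) gives $2c\|u_p-u_{p'}\|^2\le E(u_p)-E(u_{p'})$. Hence $u_p$ always converges in $X$ to some limit $u_\infty$.

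Call a real univariate polynomial $P$ *admissible* if $\mathbb E\,\Phi(P(Z))\le1$. For $z\notin\mathbb R$ put
$$\ell_P(t)=\tfrac12\log(1+P(t)^2),\qquad U_P(z)=\frac1\pi\int_{\mathbb R}\frac{|\operatorname{Im}z|}{|t-z|^2}\,\ell_P(t)\,dt.$$
The *bandwidth* is the finite, nondecreasing sequence
$$\sigma_p=\sup\{U_P(i):P\text{ admissible},\ \deg P\le p\}.\tag{8}$$
We write $\sigma_p^0$ for the bandwidth of $F=0$.

Three elementary facts will be used often.

* Admissible polynomials form a convex set. If $\mathbb E\,\Phi(P(Z))\le m$ with $m\ge1$, then $P/m$ is admissible and $U_P\le U_{P/m}+\log m$.
* Off the real axis, $\log|P|\le U_P$.
* Factoring $1+P^2$ gives a polynomial $G_P$ of the same degree as $P$, with all zeros in the open lower half-plane, such that $|G_P|^2=1+P^2$ on $\mathbb R$. In the upper half-plane, $\log|G_P|=U_P$.

**Lemma 3.2.** *For $\eta\in(0,1)$ there is $C_\eta$ such that, for every admissible $P$ and every $z=s+ib$ with $b\ge1$,*
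$$(1-\eta)\,b\,U_P(i)-C_\eta b|z|\le U_P(z)\le(1+\eta)\,b\,U_P(i)+C_\eta|z|^2.$$

*Proof.* We have $\ell_P(t)\le t^2/4+r(t)$, where $r=\frac12(1+P^2)e^{-t^2/2}$ has integral at most $\sqrt{2\pi}$. Choose $R=C'_\eta|z|$ so that $(1+t^2)/|t-z|^2\in[1-\eta,1+\eta]$ for $|t|\ge R$. The contributions of $|t|\ge R$ to $U_P(z)$ and to $bU_P(i)$ then agree up to these factors. The range $|t|<R$ contributes at most $R^2/4+1$ to $U_P(z)$ and at most $R+1$ to $U_P(i)$. All contributions are nonnegative, so both bounds follow. ∎

### 3.3. Evaluation of the bandwidth

Let $\Psi_n$ be the Hermite polynomials, orthonormal for the law of $Z$. We use Cramér's inequality [4] and the asymptotics off the real axis [16, §8.22–8.23]:
$$|\Psi_n(t)|\le Ce^{t^2/4}\quad(t\in\mathbb R),\qquad\log|\Psi_n(i\lambda)|\sim\lambda\sqrt n\quad(\lambda>0\text{ fixed}).\tag{9}$$
Let $G$ be a complex polynomial of degree at most $p$. Expanding $G(\cdot/\lambda)$ in this basis and using Cauchy–Schwarz gives, uniformly in $G$,
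$$|G(i)|\le e^{(\lambda+o(1))\sqrt p}\,\big(\mathbb E|G(Z/\lambda)|^2\big)^{1/2}.\tag{10}$$

For $t\ge0$ set
$$\Phi_*(t)=\min\{\Phi(t),\Phi(-t)\},\qquad I_p=\int_1^{e^p}\frac{dt}{t\sqrt{\log\Phi_*(t)}}.$$
The sequence $I_p$ is bounded exactly when (3) holds. We call $F$ *doubling* if, for one fixed choice of sign,
$$\Phi(\pm t^2)\le\Phi_*(t)^C\quad\text{for all large }t.\tag{11}$$
This holds if $F$ grows at most polynomially in one direction. It also holds if $\log F(t)\asymp\log^\alpha|t|$ as $|t|\to\infty$, for some $\alpha>1$.

**Proposition 3.1.** *Let $F\ge0$ be convex with $F(0)=0$.*

*(a) Suppose that the limits $q_\pm=\lim_{t\to\infty}\log\Phi(\pm t)/\log t\in[2,\infty]$ exist, and let $q=\min(q_+,q_-)$. Then $\sigma_p^2/p\to2/q$. In particular, $\sigma_p^0\sim\sqrt p$.*

*(b) Always $\sigma_p\le C(1+I_p)$. If $F$ is doubling, then $\sigma_p\ge cI_p-C$.*

*(c) If $\log F(t)/\log^2|t|\to\alpha\in(0,\infty)$ as $|t|\to\infty$, then $\sigma_p\sim\pi^{-1}\sqrt{2/\alpha}\,\log p$.*

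*Proof.* (a) Let $P$ be admissible and $\lambda>\sqrt{2/q}$. We claim that $\mathbb EP(Z/\lambda)^2\le C$. This is clear if $\lambda\ge1$. Otherwise choose $q'\in(2/\lambda^2,q)$. Then $\mathbb E|P(Z)|^{q'}\le C$, and the claim follows from Hölder's inequality. Applying (10) to $G_P$ gives $\sigma_p\le(\lambda+o(1))\sqrt p$.

Conversely, suppose $q<\infty$ and let $0<\lambda<q^{-1/2}$. Take $P(t)=\pm\Psi_{\lfloor p/2\rfloor}(\lambda t)^2$, with a sign for which $q_\pm=q$. By (9), $\mathbb E\,\Phi(P(Z))\le C$ and $\log|P(i)|\sim\lambda\sqrt{2p}$. This proves (a).

(b) Put $L(s)=(2\log\Phi_*(e^s))^{1/2}\ge2\sqrt s$, so that $I_p=\sqrt2\int_0^pds/L(s)$. Let $N(t)$ be the length of $\{s>0:L(s)<|t|\}$. Then $\Phi_*(e^{N(t)})\ge e^{t^2/2}$.

Let $P$ be admissible of degree at most $p$, where $p\ge1$. The function $r=\Phi(P)e^{-t^2/2}$ has integral at most $\sqrt{2\pi}$. Since $\Phi_*(mt)\ge m\Phi_*(t)$ for $m\ge1$, we obtain
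$$|P|\le(1+r)e^N,\qquad\ell_P\le1+r+N.$$
With $R=L(p)\ge2$, it follows that $|P|\le4e^p$ on a subset of $[-R,R]$ of measure at least $R$. The Remez inequality states that $\sup_J|P|\le(4|J|/|S|)^p\sup_S|P|$ for a measurable subset $S$ of an interval $J$. It gives $|P(t)|\le4e^p(8|t|/R)^p$ for $|t|\ge R$. Integrating the two bounds, with Fubini's theorem for the term $N$, yields
$$\sigma_p\le\frac{\sqrt2}{\pi}I_p+\frac{Cp}{L(p)}+C.\tag{12}$$
Since $p/L(p)\le I_p$, the upper bound follows.

Now assume (11), say with the plus sign, and put $L_+(s)=(2\log\Phi(e^s))^{1/2}\ge L(s)$. For $s\ge1$ we have $L_+(2s)\le CL(s)$. Hence $L_+(s)\le CL(s)$, and iteration gives $L_+(s)^2\le C_1e^{s/j}L_+(j)^2$ for all $s,j\ge1$. Define
$$P(t)=\sum_{1\le j\le p/2}\Big(\frac{t^2}{8C_1L_+(j)^2}\Big)^j.$$
If $s\ge1$ and $|t|\le2L_+(s)$, then $0\le P(t)\le e^s$. Taking the least such $s$ shows that $\Phi(P(t))\le Ce^{t^2/8}$, so a fixed multiple of $P$ is admissible. Also, $\ell_P(t)\ge j$ whenever $1\le j\le p/2$ and $t^2\ge8eC_1L_+(j)^2$. Therefore
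$$U_P(i)\ge c\sum_{1\le j\le p/2}\frac1{L_+(j)}\ge cI_p-C.$$
For the minus sign, use $-P$.

(c) Here $L(s)\sim\sqrt{2\alpha}\,s$, so (12) gives the upper bound. For the lower bound, let $0<\lambda<(2\alpha)^{-1/2}$ and let $P$ be the Taylor polynomial of $\cosh\lambda t$ of order $p$. Then $1\le P\le e^{\lambda|t|}$, so $\mathbb E\,\Phi(P(Z))\le C$. For $\lambda|t|\le p/(2e)$ the Taylor remainder is at most $1$, and thus $\ell_P(t)\ge\lambda|t|-C$. Hence $U_P(i)\ge(2\lambda/\pi)\log p-C$. ∎

## 4. Convergence of Hermite chaos for the semilinear problem

Assumptions 1 and 2 are in force throughout this section.

### 4.1. The effective degree

We may assume that $K$ is odd. Indeed, if a dummy Gaussian variable is added, averaging over it increases neither the degree, the energy, nor the distance to $u^*$. So $u^*$, $u_p$ and $A$ are unchanged.

Fix $\delta\in(0,1/4)$ and $B\ge1$. Fix also a smooth radial function $\chi$ on $\mathbb R^K$ with $1_{\{|\xi|\le1\}}\le\chi\le1_{\{|\xi|\le1+\delta\}}$, and let $\check\chi$ be its inverse Fourier transform. For parameters $b\ge2$ and $\tau\ge b^2$, define a filter in the random variable by
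$$Tv(x,y)=\int k(h)v(x,y-h)\,dh,\qquad k(h)=\tau^K\check\chi(\tau h)\,e^{-w^2|h|^2/2},\qquad w^2=\tau/b^2.$$
Put
$$\mathcal B=\{y:|y|^2\le8B\tau\},\qquad\varepsilon=e^{-\delta b\tau/4}.$$
A subscript $\mathcal B$ restricts the norm or inner product of $X$ to $y\in\mathcal B$.

The parameters are chosen in a fixed order. First $b$ is taken large, depending on $\delta$, $B$ and the data. Then $\tau$ is any sufficiently large number. Constants may depend on $\delta,B,b$, but not on $\tau$ or $p$. The next three lemmas use this convention.

**Lemma 4.1.** *For all $v\in X$, $\|Tv\|_{\mathcal B}\le C\|v\|$. The function $Tu^*$ satisfies (4) uniformly in $\tau$, and*
$$\|u^*-Tu^*\|\le\|u^*-Tu^*\|_{\mathcal B}+Ce^{-B\tau}.$$

*Proof.* For $y\in\mathcal B$, the Gaussian density at $y$ is at most $\exp(\sqrt{8B\tau}|h|+|h|^2/2)$ times the density at $y-h$. With Assumption 1, this gives
$$\|v(\cdot,\cdot-h)\|_{\mathcal B}\le C\exp\big(C\sqrt\tau|h|+|h|^2/4\big)\|v\|.$$
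The product of this exponential with $e^{-w^2|h|^2/2}$ is bounded uniformly in $h$ and $\tau$. Minkowski's inequality and $\check\chi\in L^1$ prove the first claim. The second follows because $\int|k(h)|e^{C|h|}dh$ is bounded. The third follows from (4) and $\int_{\mathcal B^c}e^{C|y|}d\gamma\le C'e^{-2B\tau}$. ∎

The second lemma says that a polynomial of bounded energy has almost no frequencies above the bandwidth.

**Lemma 4.2.** *Suppose $\sigma_p\le(1-\delta)\tau$. If $Q\in\mathcal P_p$ and $\mathbb E\,\Phi(Q(\mathbf Y))\le1$, then $|Q-TQ|\le\varepsilon$ on $\mathcal B$. The same holds with $\sigma^0_p$ and $t^2$ in place of $\sigma_p$ and $\Phi(t)$.*

*Proof.* Let $\omega$ be a unit vector and write $y=s\omega+y'$ with $y'\perp\omega$. The function $m(y')=\mathbb E\,\Phi(Q(Z\omega+y'))$ has Gaussian mean at most $1$. For almost every $y'$, the polynomial $s\mapsto Q(s\omega+y')/(1+m(y'))$ is admissible. Lemma 3.2 with $\eta=\delta/2$ gives
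$$|Q(y+ib\omega)|\le(1+m(y'))\exp\big((1-\delta/2)b\tau+C_\eta(s^2+b^2)\big).$$
Let $C_2=C_\eta+1$, which depends only on $\delta$. Then
$$\int|Q(y+ib\omega)|\,e^{-C_2|y|^2}dy\le Ce^{(1-\delta/2)b\tau}.\tag{13}$$

Fix $y\in\mathcal B$ and consider the entire function $W(h)=Q(y-h)e^{-w^2h\cdot h/2}$. By Fourier inversion,
$$Q(y)-TQ(y)=(2\pi)^{-K}\int(1-\chi(\xi/\tau))\,\widehat W(\xi)\,d\xi.$$
In $\widehat W(\xi)=\int W(h)e^{-i\xi\cdot h}dh$, shift $h$ to $h-ib\omega$ with $\omega=\xi/|\xi|$. For large $\tau$ we have
$$w^2|h|^2/2\ge2C_2|h|^2\ge C_2|y-h|^2-2C_2|y|^2.$$
Together with (13) and $w^2b^2=\tau$, this gives
$$|\widehat W(\xi)|\le C\exp\big(-b|\xi|+\tau/2+16C_2B\tau+(1-\delta/2)b\tau\big).$$
The integral over $|\xi|>\tau$ is at most $C\exp((1+16C_2B-\delta b/2)\tau)$. This is at most $\varepsilon$ if $\delta b/4>1+16C_2B$ and $\tau$ is large. The same proof applies to $F=0$. ∎

The third lemma is the converse: frequencies below the bandwidth can be reproduced at almost no cost in energy.

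**Lemma 4.3.** *If $\sigma_p\ge(1+3\delta)\tau$, there is $v\in X_p$ such that*
$$\|v-Tu^*\|\le C\varepsilon,\qquad E(v)\le E(Tu^*)+C\varepsilon.$$
*If instead $\sigma_p^0\ge(1+3\delta)\tau$, there is $v\in X_p$ satisfying the first inequality.*

*Proof. Step 1: plane waves.* The transform $\widehat k$ is the convolution of $\chi(\cdot/\tau)$ with the Gaussian density of covariance $w^2I$. It is radial, and $k_1(r)=\widehat k(r,0,\dots,0)$ is even and entire. The convolution formula shows that, for real $r$ and $\beta$,
$$|k_1(r+i\beta)|\le e^{\beta^2/(2w^2)}k_1(r),\qquad\int_{\mathbb R}k_1(r)e^{(b+1)|r|}dr\le8\tau e^{(1+\delta)b\tau+4\tau}.$$
Let $d\omega$ be the uniform probability measure on the unit sphere. Since $K-1$ is even, Fourier inversion in polar coordinates gives
$$k(h)=\int\Theta(\omega\cdot h)\,d\omega,\qquad\Theta(z)=c_K\int_{\mathbb R}k_1(r)r^{K-1}e^{irz}dr.$$
The function $\Theta$ is entire and real on $\mathbb R$. Shift $r$ to $r\pm i\beta$ and use $(|r|+\beta)^{K-1}\le C_\beta e^{|r|}$. For each fixed $\beta>0$ we obtain
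$$|\Theta(z)|\le C_\beta\exp\big((1+\delta)b\tau+5\tau-\beta|\operatorname{Re}z|\big),\qquad|\operatorname{Im}z|\le b.\tag{14}$$

*Step 2: approximation of one wave.* Choose $\lambda\in(1/2,1)$ with $\lambda^3(1+3\delta)\ge1+2\delta$. Choose an admissible $P_0$ of degree at most $p$ with $U_{P_0}(i)\ge\lambda\sigma_p$, and set $P(t)=P_0(\lambda t)$. Because $\lambda<1$, a change of variables gives
$$\mathbb E\big\{e^{a|\mathbf Y|}\Phi(P(\omega\cdot\mathbf Y))\big\}\le C.\tag{15}$$
Since $U_P(z)=U_{P_0}(\lambda z)$, Lemma 3.2 with $\eta=1-\lambda$ gives
$$U_P(s+ib)\ge(1+2\delta)b\tau-C_3(1+|s|).\tag{16}$$

Let $G=G_P$ and $R=\tau^{2/3}$. For real $t,t'$, Cauchy's formula on the strip $|\operatorname{Im}z|\le b$ reads
$$\Theta(t-t')=-\frac1\pi\operatorname{Im}\int_{\operatorname{Im}z=b}\frac{\Theta(z-t')}{z-t}\,dz.$$
Insert the identity
$$\frac1{z-t}=\frac{G(z)-G(t)}{G(z)(z-t)}+\frac{G(t)}{G(z)(z-t)}.$$
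The first term produces a real polynomial $\Pi_{t'}(t)$ of degree at most $p$, whose coefficients are continuous in $t'$. We estimate the second term by (16) and by (14) with $\beta=C_3+1$. For $|t'|\le R$, $\delta b\ge12$ and large $\tau$, the result is
$$|\Theta(t-t')-\Pi_{t'}(t)|\le Ce^{-\delta b\tau+5\tau+C_3R}|G(t)|\le\varepsilon^2(1+|P(t)|),\qquad t\in\mathbb R.\tag{17}$$

*Step 3: assembly and sign correction.* Let $u_R=u^*1_{\{|y|\le R\}}$ and $\phi(x)=\int|u_R(x,y')|\,dy'$. By (4), $\phi\in V$, and each of
$$\|\phi\|_\infty,\qquad\|\phi\|_V,\qquad\int\|u_R(\cdot,y')\|_V\,dy'$$
is at most $Ce^{CR}=e^{o(\tau)}$. Define $v\in X_p$ by
$$v(x,y)=\int\Big[\int u_R(x,y')\,\Pi_{\omega\cdot y'}(\omega\cdot y)\,dy'+\varepsilon^2\phi(x)P(\omega\cdot y)\Big]d\omega.$$
By (17),
$$\|(v-Tu_R)(\cdot,y)\|_V\le\varepsilon^2e^{o(\tau)}\int(1+|P(\omega\cdot y)|)\,d\omega.$$
Hence $\|v-Tu_R\|\le\varepsilon$ by (15).

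The last term in $v$ is needed because we control $F(P)$ but not $F(-P)$. By (17), the error in the inner integral equals $\vartheta_\omega\varepsilon^2\phi\,(1+|P(\omega\cdot y)|)$, where $|\vartheta_\omega(x,y)|\le1$. After adding the last term, the coefficient of $P(\omega\cdot y)$ is $\varepsilon^2\phi\,(1+\vartheta_\omega\operatorname{sgn}P(\omega\cdot y))\ge0$. Since $2\varepsilon\|\phi\|_\infty\le1$, we have pointwise
$$v=Tu_R+\theta_0+\varepsilon\int\theta_\omega P(\omega\cdot y)\,d\omega,\qquad|\theta_0|\le\varepsilon,\quad0\le\theta_\omega\le1.$$
Now $F$ is convex and nonnegative, and $F(\theta t)\le F(t)$ for $\theta\in[0,1]$. Therefore
$$F(v)\le F\Big(\frac{Tu_R+\theta_0}{1-\varepsilon}\Big)+\varepsilon\int F(P(\omega\cdot y))\,d\omega.$$
The function $Tu_R$ is uniformly bounded and $F$ is locally Lipschitz. Using (15), we obtain
$$\mathbb E\int_DF(v)\,dx\le\mathbb E\int_DF(Tu_R)\,dx+C\varepsilon.\tag{18}$$

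*Step 4: removal of the cutoff.* By (4), $\|(u^*-u_R)(\cdot,y)\|_V\le Ce^{-R^2/32+|y|^2/16}$. Since $\int|k(h)|e^{|h|^2/8}dh\le C$, it follows that
$$\|T(u^*-u_R)(\cdot,y)\|_V\le Ce^{-R^2/32+|y|^2/8}.$$
As $R^2=\tau^{4/3}$, we get $\|Tu^*-Tu_R\|\le\varepsilon$ for large $\tau$. This proves the first inequality.

Both $Tu^*$ and $Tu_R$ are uniformly bounded, so $Tu^*$ may replace $Tu_R$ in (18). Since $\|Tu^*\|\le C$, the quadratic and linear parts of $E(v)$ and $E(Tu^*)$ differ by $O(\varepsilon)$. This proves the second inequality.

The construction used no property of $u^*$ other than (4). Running it with $F=0$ proves the last claim. ∎

We can now prove the two-sided estimate. Statement (I) is the case $\sigma=\sigma_p$.

**Theorem 4.1.** *Let Assumptions 1 and 2 hold, and let $\delta\in(0,1)$, $B>0$ and $\Lambda\ge0$. There is $C$ such that the following holds for all sufficiently large $\sigma$.*

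*(a) If $\sigma_p\ge\sigma$, then*
$$\|u^*-u_p\|+\big(E(u_p)-E(u^*)\big)^{1/2}\le CA\big((1-\delta)\sigma^2\big)+e^{-B\sigma}.$$

*(b) If $\sigma_p\le\sigma$, then every $v\in X_p$ with $E(v)\le\Lambda$, in particular $v=u_p$, satisfies*
$$A\big((1+\delta)\sigma^2\big)\le C\|u^*-v\|+e^{-B\sigma}.$$

*Proof.* Since $\delta$ and $B$ are arbitrary, it suffices to treat small $\delta$ and large $B$, and to obtain degrees $(1\mp O(\delta))\sigma^2$ and remainders $Ce^{-B\sigma/2}$.

(a) Let $\tau=\sigma/(1+3\delta)$ and $n=\lfloor(1-2\delta)^2\tau^2\rfloor$. By Proposition 3.1(a), $\sigma_n^0\le(1-\delta)\tau$. Let $v_n$ be the orthogonal projection of $u^*$ onto $X_n$, so that $\|v_n\|\le\|u^*\|$.

For $Q\in\mathcal P_n$, the Hermite recurrence gives $\mathbb E\{|\mathbf Y|^2Q^2\}\le4K(n+1)\mathbb EQ^2$. Jensen's inequality for the probability measure proportional to $Q^2\gamma$ then gives
$$\mathbb EQ^2\le e^{2a\sqrt{K(n+1)}}\,\mathbb E\{e^{-a|\mathbf Y|}Q^2\}.$$
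Consequently $\mathbb E\int_D(|\nabla v_n|^2+v_n^2)\,dx\le Ce^{2a\sqrt K\tau}$.

For almost every $x$, apply the second form of Lemma 4.2, after normalization, to $v_n(x,\cdot)$ and to each component of $\nabla v_n(x,\cdot)$. Since $\kappa\le Ce^{2\tau}$ on $\mathcal B$, we obtain for large $b$
$$\|v_n-Tv_n\|_{\mathcal B}\le C\varepsilon e^{(a\sqrt K+1)\tau}\le Ce^{-B\tau}.$$
Lemma 4.1, applied to $u^*-v_n$, now gives $\|u^*-Tu^*\|\le CA(n)+Ce^{-B\tau}$. Because $Tu^*$ is uniformly bounded, Lemma 4.3 and (5) yield
$$c\|u^*-u_p\|^2\le E(u_p)-E(u^*)\le E(Tu^*)-E(u^*)+C\varepsilon\le CA(n)^2+Ce^{-2B\tau}.$$

(b) Let $\tau=\sigma/(1-\delta)$ and $n=\lceil(1+4\delta)^2\tau^2\rceil$, so that $\sigma_n^0\ge(1+3\delta)\tau$. Put $\zeta^*=u^*-Tu^*$ and $\zeta=v-Tv$. The last claim of Lemma 4.3, together with Lemma 4.1, gives for large $b$
$$A(n)\le\|\zeta^*\|_{\mathcal B}+Ce^{-B\tau}.\tag{19}$$

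Apply Lemma 4.2 to $v(x,\cdot)/(1+\mathbb E\,\Phi(v(x,\mathbf Y)))$ and integrate in $x$. By (6), $\|\zeta(\cdot,y)\|_{L^1(D)}\le C\varepsilon$ for $y\in\mathcal B$. Nash's inequality $\|\zeta\|_{L^2}\le C\|\zeta\|_{L^1}^\theta\|\nabla\zeta\|_{L^2}^{1-\theta}$, with $\theta=2/(d+2)$, then gives
$$\|\zeta(\cdot,y)\|_{L^2(D)}\le C\varepsilon^\theta\big(1+\|\nabla\zeta(\cdot,y)\|_{L^2(D)}\big),\qquad y\in\mathcal B.$$
By Lemma 4.1 and (6), $\|\zeta\|_{\mathcal B}\le C$, and $\zeta^*$ satisfies (4). Integration by parts in $x$, Assumption 1 and Cauchy–Schwarz therefore give
$$|\langle\zeta^*,\zeta\rangle_{\mathcal B}|=\Big|\int_{\mathcal B}\int_D\big(\zeta^*-\nabla\cdot(\kappa\nabla\zeta^*)\big)\zeta\,dx\,d\gamma\Big|\le C\int_{\mathcal B}e^{C|y|}\|\zeta(\cdot,y)\|_{L^2(D)}\,d\gamma\le C\varepsilon^\theta.$$
Using Lemma 4.1 once more,
$$\|\zeta^*\|_{\mathcal B}^2\le\|\zeta^*-\zeta\|_{\mathcal B}^2+2\langle\zeta^*,\zeta\rangle_{\mathcal B}\le C\|u^*-v\|^2+C\varepsilon^\theta.$$
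For large $b$ we have $\varepsilon^\theta\le e^{-2B\tau}$, and (19) completes the proof. The bound applies to $u_p$ because $E(u_p)\le E(0)=0$. ∎

### 4.2. The Lavrentiev gap

We turn to bounded bandwidth. In Bernstein's problem, failure of density classically forces limits of polynomials to be entire functions of minimal exponential type [10, Ch. VI]. The admissible set need not be symmetric, so we prove the version we need by a convexity argument.

**Lemma 4.4.** *Suppose $\sigma_\infty=\sup_p\sigma_p<\infty$. If admissible polynomials $P_j$ converge almost everywhere to a bounded function $h$, then $h$ is constant almost everywhere.*

*Proof.* Let $d\mu=dt/(\pi(1+t^2))$. We first show that
$$\lim_{R\to\infty}\ \sup_{P\text{ admissible}}\int_{|t|>R}\ell_P\,d\mu=0.\tag{20}$$
Given $\eta>0$, choose an admissible $P_0$ and a radius $R_0$ with $\int_{|t|<R_0}\ell_{P_0}d\mu>\sigma_\infty-\eta$. For admissible $P$ and $\theta\in(0,1)$, the polynomial $Q=(1-\theta)P_0+\theta P$ is admissible.

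We have $|\ell_Q-\ell_{P_0}|\le\theta|P-P_0|$, and admissible polynomials are bounded in $L^2(-R_0,R_0)$. So $\theta$ can be fixed, independently of $P$, such that $\int_{|t|<R_0}\ell_Q\,d\mu>\sigma_\infty-2\eta$. The definition of $\sigma_\infty$ forces $\int_{|t|>R_0}\ell_Q\,d\mu<2\eta$. Since $\ell_P\le\ell_Q+\ell_{P_0}+\log(2/\theta)$, the supremum in (20) is at most $3\eta$ for large $R$. This proves (20).

The functions $\ell_{P_j}\le|P_j|$ are bounded in $L^2_{\rm loc}$. By (20) and Vitali's theorem, they converge in $L^1(\mu)$ to $\ell_h=\frac12\log(1+h^2)$. For $z_0\in\mathbb C$, subharmonicity gives
$$\log|P_j(z_0)|\le\frac1\pi\iint_{|z-z_0|<1}U_{P_j}\le\|\ell_h\|_\infty+C(z_0)\|\ell_{P_j}-\ell_h\|_{L^1(\mu)}.$$
Here we used that the integral of the Poisson kernel over this disc is $O((1+t^2)^{-1})$, locally uniformly in $z_0$. By Montel's theorem, a subsequence of $P_j$ converges locally uniformly to an entire function bounded by $\exp\|\ell_h\|_\infty$. Liouville's theorem finishes the proof. ∎

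**Theorem 4.2.** *Let Assumptions 1 and 2 hold.*

*(a) If $\sigma_p\to\infty$, then $u_p\to u^*$ in $X$ and $E(u_p)\to E(u^*)$.*

*(b) Suppose that $\sigma_p$ is bounded and $u^*$ is not deterministic. Then no sequence in $\bigcup_pX_p$ with bounded energy converges weakly to $u^*$. In particular $u_\infty\ne u^*$, and*
$$\inf_p\ \inf_{v\in X_p}E(v)>E(u^*).$$

*Condition (3) implies that $\sigma_p$ is bounded. For doubling $F$ the two are equivalent.*

*Proof.* Part (a) follows from Theorem 4.1(a), and the last assertions from Proposition 3.1(b).

For (b), suppose that such a sequence $v_j$ exists. By Mazur's lemma and the convexity of $E$, we may assume that it converges strongly. Let $\varphi$ be a bounded probability density on $D$ and $\omega$ a unit vector. Consider the polynomials
$$P_j(t)=\mathbb E\Big\{\int_Dv_j\varphi\,dx\ \Big|\ \omega\cdot\mathbf Y=t\Big\}.$$
Jensen's inequality and (6) give $\mathbb E\,\Phi(P_j(Z))\le C$. A subsequence converges almost everywhere to the corresponding conditional expectation of $u^*$, which is bounded by (4). Lemma 4.4, applied to $P_j/C$, shows that this limit is constant.

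Since $\omega$ is arbitrary,
$$\mathbb E\Big\{e^{i\xi\cdot\mathbf Y}\int_D(u^*-\mathbb Eu^*)\varphi\,dx\Big\}=0\qquad\text{for all }\xi\in\mathbb R^K.$$
As $\varphi$ is also arbitrary, uniqueness of the Fourier transform gives $u^*=\mathbb Eu^*$, a contradiction. The energy gap follows from $u_p\to u_\infty\ne u^*$ and (5). ∎

**Remark 4.1.**

1. Theorems 4.1(b) and 4.2(b) cover every conforming spatial discretization. When the gap is present, it bounds from below the excess energy of every iterate of the algorithm in [17], whatever the mesh, degree, batch size and learning rate.
2. The failure cannot be detected from the differences $u_{p'}-u_p$, because $u_p$ is a Cauchy sequence in either case.
3. The usual truncation is a complete remedy. Take $M>\|u^*\|_\infty$ and replace $F$ outside $[-M,M]$ by its quadratic Taylor polynomials at $\pm M$. This leaves $u^*$ unchanged. Both bounds in (5) then hold for all $v$, so the modified method has error at most $CA(p)$.

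### 4.3. Rates and the loss of quasi-optimality

**Corollary 4.1.** *Let Assumptions 1 and 2 hold.*

*(a) Suppose $\sigma_p\to\infty$. If $\log A(n)\sim-\rho\sqrt n$ with $0<\rho<\infty$, then $\log\|u^*-u_p\|\sim-\rho\,\sigma_p$. If $A(n)\asymp n^{-s}$ with $s>0$, then $\|u^*-u_p\|\asymp\sigma_p^{-2s}$.*

*(b) Suppose $F(t)\ge c|t|^q-C$ on $\mathbb R$ for some $q>2$. Suppose also that $A(n)$ decays faster than every power of $n$, but that $e^{B\sqrt n}A(n)$ is unbounded for some $B>0$. Then*
$$\limsup_{p\to\infty}\frac{\|u^*-u_p\|}{A(p)}=\infty.$$

*Proof.* Part (a) follows from Theorem 4.1 with $\sigma=\sigma_p$. In the first case, take $B>2\rho$ and let $\delta\to0$.

For (b), the upper bound in the proof of Proposition 3.1(a) uses only a lower bound on $F$. It gives $\limsup\sigma_p^2/p\le2/q$. Choose $\delta>0$ and $\theta$ with $2(1+\delta)/q<\theta<1$, and suppose that the ratio is bounded. Theorem 4.1(b), with $\sigma^2=\nu/(1+\delta)$, $p=\lfloor\nu/\theta\rfloor$ and $2B$ in place of $B$, gives
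$$A(\nu)\le C_4A(\nu/\theta)+e^{-B\sqrt\nu}\qquad\text{for large }\nu.$$
Hence $\widetilde A(\nu)=A(\nu)-2e^{-B\sqrt\nu}$ satisfies $\widetilde A(\nu)\le C_4\widetilde A(\nu/\theta)$ for large $\nu$. By hypothesis, we can fix such a $\nu$ with $\widetilde A(\nu)>0$. Then $A(\theta^{-j}\nu)\ge C_4^{-j}\widetilde A(\nu)$ for all $j$. This contradicts decay faster than every power. ∎

## 5. Examples

### 5.1. Model semilinear problems with a common solution

Let $K=1$, $\kappa=1$ and $0\ne\phi\in C_c^\infty(D)$. For each $F$, choose the bounded forcing $g$ so that
$$u^*(x,y)=\frac{\phi(x)}{1+y^2}.$$
Up to a constant factor, $A(n)$ is the minimum of $\|Q/(1+y^2)\|_{L^2(\gamma)}$ over real polynomials $Q$ of degree at most $n+2$ with $Q(i)=1$.

Taking $Q=\Psi_m/\Psi_m(i)$ with even $m\in\{n+1,n+2\}$ gives $A(n)\le e^{-(1+o(1))\sqrt n}$. Conversely, for every $\lambda>1$ we have $\mathbb EQ(Z/\lambda)^2\le C\|Q/(1+y^2)\|^2_{L^2(\gamma)}$, so (10) gives the matching lower bound. Thus $\log A(n)\sim-\sqrt n$ for every $F$.

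Proposition 3.1, Theorem 4.2 and Corollary 4.1 now give Table 1.

| Potential $F(u)$ | Bandwidth $\sigma_p$ | Error of $u_p$ |
|---|---|---|
| $u^2/2$ | $\sim\sqrt p$ | $\exp(-(1+o(1))\sqrt p)$ |
| $e^u-1-u$ | $\sim\sqrt p$ | $\exp(-(1+o(1))\sqrt p)$ |
| $u^4/4$ | $\sim\sqrt{p/2}$ | $\exp(-(1+o(1))\sqrt{p/2})$ |
| $u^6/6$ | $\sim\sqrt{p/3}$ | $\exp(-(1+o(1))\sqrt{p/3})$ |
| $\exp(\operatorname{arsinh}^2u)-1$ | $\sim\frac{\sqrt2}\pi\log p$ | $p^{-\sqrt2/\pi+o(1)}$ |
| $\exp(\operatorname{arsinh}^4u)-1$ | bounded | has a positive limit |
| $\cosh u-1$ | bounded | has a positive limit |

*Table 1. Errors for seven convex potentials with the same solution, norm and trial spaces.*

The exponential in the second row leaves the leading rate unchanged, because a polynomial can take its large values on the side where $F$ is small. The failure in the last row has an elementary explanation: every polynomial of degree at least three has infinite energy. That explanation does not apply to the sixth row, where every polynomial with coefficients in $V\cap L^\infty(D)$ has finite energy.

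### 5.2. Model semilinear problem with a lognormal coefficient

Let $\kappa=e^{Y_1}$ and $g=1$, and add $u^2/2$ to any potential in Table 1. Both assumptions hold, and the listed behavior of $\sigma_p$ is unchanged.

The solution is not deterministic. Otherwise, the identity $e^{y_1}\Delta u^*=f(u^*)-1$ would force $\Delta u^*=0$. This would give $u^*=0$ and $f(0)=1$, which is false. By Theorem 4.2, the method converges to $u^*$ for the first five potentials and to a wrong limit for the last two.

## Summary and Conclusion

Under Assumptions 1 and 2, the accuracy of energy minimization over Hermite chaos depends on the potential at values that the solution never takes. This dependence is captured by the bandwidth $\sigma_p$. When the bandwidth is unbounded, degree $p$ delivers the best approximation accuracy of degree $(1\pm\delta)\sigma_p^2$, in the sense of Theorem 4.1. When it is bounded, the method misses every solution that is not deterministic. Truncating the nonlinearity, often treated as a convenience of the analysis, therefore changes the rate for a cubic term and decides convergence for faster two-sided growth.

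The results have three limitations. The constants depend on the number of random variables. The upper bound excludes the errors of spatial discretization and of stochastic optimization. Finally, divergence of the integral in (3) is shown to imply convergence only for doubling potentials, although the criterion in terms of $\sigma_p$ needs no such condition.
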